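# Locally Private and Parallel Submodular Minimization to Additive Error α in O((log p)/α) Rounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Locally private learning needs interaction, and it is natural to ask which structure in a loss function keeps the number of rounds small. We study submodular losses on $p$ items with values in $[0,1]$. Even for constant additive error, and even without privacy, the best known polynomial-query algorithms use about $p^{1/3}$ rounds.**

**We show that $O((\log p)/\alpha)$ rounds suffice for additive error $\alpha$. For $\varepsilon\le1$, our $\varepsilon$-locally private protocol with $n$ users and $T$ rounds has expected excess risk $O\big((\log p)/T+p/(\varepsilon\sqrt n)\big)$. The second term is optimal for protocols in which each user reports once. The same guarantee holds on the cube for all convex losses that are 1-Lipschitz in $\ell_\infty$ and have diagonally dominant Hessians. Smoothness is not required.**

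**We also prove that algorithms making polynomially many value queries need $\Omega(\min\{1/\alpha,(p/\log p)^{1/3}\})$ rounds. This determines the parallel complexity of approximate submodular minimization up to one factor of $\log p$ whenever $\alpha\ge((\log p)/p)^{1/3}$. For local protocols that access the loss arbitrarily, we prove a weaker bound: in high dimension, $\Omega(\log(1/\alpha))$ rounds are needed unless the number of users is exponential.**

***Keywords*—Local differential privacy, submodular minimization, convex optimization, round complexity.**

## I. Introduction

In the local model of differential privacy, users randomize their own records and an untrusted server combines the reports. Whenever the server uses earlier reports to choose its next question, it must wait for another pass over a large and unreliable population. The number of such rounds is therefore a basic cost of a protocol.

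Smith, Thakurta and Upadhyay [24] began the study of this cost for convex risk minimization. They asked whether interaction is necessary, and how the structure of the loss and the shape of the constraint set affect the amount required. Dagan and Feldman [9] later showed that a single round can require exponentially many users. This leaves the second question: which problems can be solved in few rounds?

The question is especially pressing when the server must choose a subset of $p$ items, or a bounded score for each item. The parameter space is then a cube, on which the gradient and cutting plane methods of [24] take about $p$ rounds. For general convex losses on the cube, first-order methods with polynomially many queries need about $p^{1/3}$ rounds even at constant error [21, 10]. The standard tractable model for choosing a subset is submodular minimization, which includes minimum cuts, binary labeling with attractive potentials, and selecting items with shared costs. To our knowledge, the best bound for it is again about $p^{1/3}$ rounds, obtained by treating it as a general convex problem [7].

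**Contributions.** We reduce the dependence on the dimension from $p^{1/3}$ to $\log p$. The protocol attains the optimal statistical error, and each user sends one bit. The result covers all convex losses with diagonally dominant Hessians, and it also improves the best nonprivate parallel algorithm. A new lower bound shows that its dependence on the accuracy is optimal for algorithms based on value or subgradient queries.

### A. Background

**Differential privacy.** There are $n$ users with records drawn independently from a distribution $\mathcal P$. Throughout, $0<\varepsilon\le1$ and $p\ge2$. The letters $c,C$ denote positive absolute constants.

**Definition 1** (see [18]). *A randomizer $\mathcal R$ is $\varepsilon$-locally differentially private (LDP) if $\Pr[\mathcal R(z)\in E]\le e^\varepsilon\Pr[\mathcal R(z')\in E]$ for all records $z,z'$ and events $E$. In each round of an $\varepsilon$-LDP protocol, the server assigns such randomizers to a set of users who have not yet reported, and receives their outputs. The assignment may depend on earlier rounds and on public coins.*

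**Submodular losses.** A set function $f$ is submodular if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$. In the *submodular setting*, each record $z$ defines a submodular loss $f(\cdot;z):2^{[p]}\to[0,1]$. The risk is $F(S)=\mathbb E_{z\sim\mathcal P}f(S;z)$, and the excess risk is $err(S)=F(S)-\min F$.

**Diagonally dominant losses.** The following definition applies to nonsmooth functions. For twice continuously differentiable ones, it is the usual condition on the Hessian.

**Definition 2.** *A convex Lipschitz function $\ell:\mathbb R^p\to\mathbb R$ is* diagonally dominant *if, for every probability density $\varphi$ in the Schwartz class, the Hessian $H$ of $\ell*\varphi$ satisfies $\sum_{j\ne i}|H_{ij}|\le H_{ii}$ at every point and for every $i$.*

In the *diagonally dominant setting*, each $\ell(\cdot;z)$ is diagonally dominant and 1-Lipschitz in $\ell_\infty$. Its subgradients thus have $\ell_1$ norm at most 1. We minimize $L(\theta)=\mathbb E_z\ell(\theta;z)$ over $\mathcal C=[-1,1]^p$ and write $err(\theta)=L(\theta)-\min_{\mathcal C}L$. Both assumptions pass to $L$ by averaging.

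Up to constant scaling, this class contains:

- Lipschitz convex functions of $\theta_i\pm\theta_j$, as in pairwise ranking;
- the log-sum-exp loss of discrete choice;
- the loss $\max_i(z_i-\theta_i)$ used to compute market-clearing prices;
- the Lovász extension of every $[0,1]$-valued submodular function (Claim 6).

### B. Summary of Results

**Algorithms with limited interaction.**

**Theorem 3** (Theorem 11, informal). *In both settings above, there is a $T$-round $\varepsilon$-LDP protocol with expected excess risk*
$$O\!\left(\frac{\log p}{T}+\frac{p}{\varepsilon\sqrt n}\right).$$

Thus error $\alpha$ is reached with $O(p^2/(\varepsilon^2\alpha^2))$ users and $O((\log p)/\alpha)$ rounds.

The algorithm smooths the loss with independent noise in each coordinate. Diagonal dominance makes the smoothed loss well behaved in a weighted Euclidean norm whose weights have small total mass. These weights change as the iterate moves, which obstructs the usual analysis of acceleration. We overcome this by making the *amount of noise in each coordinate a variable of the algorithm*. The weights are then partial derivatives of a single convex function, and the cost of changing them telescopes.

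**Parallel submodular minimization.** Here an algorithm submits batches of sets to an oracle for one function $f$.

**Theorem 4** (Corollary 12 and Theorem 13, informal). *A submodular $f:2^{[p]}\to[0,1]$ can be minimized to expected additive error $\alpha$ with $O((\log p)/\alpha)$ rounds and $O(p^2/\alpha^2)$ value queries. For $\alpha$ below an absolute constant, every randomized algorithm with $\mathrm{poly}(p)$ queries needs $\Omega(\min\{1/\alpha,(p/\log p)^{1/3}\})$ rounds.*

| Method | Losses on the cube | Rounds for error $\alpha$ |
|---|---|---|
| Gradient descent [24] | Lipschitz convex | $\widetilde O(p/\alpha^2)$ |
| Cutting plane [24] | Lipschitz convex | $O(p\log(1/\alpha))$ |
| Nonprivate method of [7] | Lipschitz convex, submodular | $\widetilde O(p^{1/3}/\alpha^{2/3})$ |
| This paper | Diagonally dominant, submodular | $O((\log p)/\alpha)$ |

*Figure 1. Round bounds with polynomially many users or queries.*

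**Bounds for arbitrary local protocols.** A user knows her entire loss function, so oracle bounds do not cover every protocol. The next result does.

**Theorem 5** (Theorems 16 and 17, informal). *In the submodular setting, every protocol as in Definition 1 has worst-case expected excess risk $\Omega(\min\{1,p/(\varepsilon\sqrt n)\})$. If it has $T\le cp$ rounds and $n\le2^{cp/T}$ users, this risk is also at least $2^{-O(T)}$.*

For a small constant error, one round therefore requires $2^{\Omega(p)}$ users, while $O(\log p)$ rounds require only $\Theta(p^2/\varepsilon^2)$.

### C. Related Work

Chakrabarty, Graur, Jiang and Sidford [7] gave the $\widetilde O(p^{1/3}/\alpha^{2/3})$-round algorithm. For integer values in $[-M,M]$, they obtained exact minimization in $\widetilde O(p^{1/3}M^{2/3})$ rounds, or in two rounds with $p^{O(M)}$ queries. Corollary 12 gives $O(M\log p)$ rounds with $O(p^2M^2)$ queries. Polylogarithmic dependence on $p$ was known under the assumption of a sparse minimizer [13]. The sequential algorithm of [2] uses only $\widetilde O(p/\alpha^2)$ queries. Private cut problems and submodular minimization have been studied with a trusted curator [14, 4].

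Hidden partitions were used for parallel lower bounds by Balkanski and Singer [3], and by Chakrabarty, Chen and Khanna [5], who proved that exact minimization needs $\widetilde\Omega(p^{1/3})$ rounds. A nearly linear bound is known for functions with exponentially large range [6]. Theorem 13 uses the same kind of partition with a new function, whose optimality gap after $T$ rounds is an $\Omega(1/T)$ fraction of its range.

The closest algorithmic idea is Sherman's area convexity [23], which accelerates bilinear games between a box and a simplex by letting one player's strategy weight the other's regularizer. See also [15, 16]. Our adjustable noise plays that role for a loss with no explicit bilinear form. We also use randomized smoothing [11, 1] and optimistic gradient steps [22]. Diagonally dominant Hessians were exploited for matrix scaling in [8], under a stability assumption on the whole Hessian that we do not make.

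Theorem 16 is a standard application of the method of Duchi, Jordan and Wainwright [12]. Theorem 17 uses pointer chasing, which was applied to local privacy in [17].

## II. An Accelerated Noisy-Gradient Method

We first reduce the submodular setting to the diagonally dominant one. We then construct the smoothed risk and a private oracle for its gradient, and finally analyze the algorithm.

### A. Submodular Losses

Let $f:2^{[p]}\to[0,1]$ be submodular. Given $\theta\in\mathbb R^p$, sort the coordinates in decreasing order, breaking ties by index. Let $S_i$ be the set of indices preceding $i$, and define
$$a_i(\theta)=\tfrac12\big(f(S_i\cup\{i\})-f(S_i)\big),\qquad \ell_f(\theta)=f(\emptyset)+\langle a(\theta),\theta+\mathbf 1\rangle .$$
This is the Lovász extension, rescaled to $[-1,1]^p$. We use three classical facts about it [19]:

1. $\ell_f$ is convex, and $a(\theta)$ is a subgradient at $\theta$.
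2. $\sum_{i\in A}a_i(\theta)\le\frac12(f(A)-f(\emptyset))$ for every set $A$, with equality for $A=[p]$.
3. For $\theta\in\mathcal C$, $\ell_f(\theta)=\mathbb E f(\{i:\theta_i>\tau\})$, where $\tau$ is uniform in $[-1,1]$.

By the third fact, $\min_{\mathcal C}\ell_f=\min f$, and random thresholding preserves the excess risk in expectation. The map $f\mapsto\ell_f$ is linear, so it commutes with averaging over users. A subgradient costs $p+1$ nonadaptive value queries.

**Claim 6.** *The function $\ell_f$ is diagonally dominant and 1-Lipschitz in $\ell_\infty$.*

*Proof:* Take $A=\{i:a_i>0\}$ in the second fact. This gives $\|a\|_1\le f(A)-\frac12(f(\emptyset)+f([p]))\le1$.

Raising $\theta_j$ for $j\ne i$ can only enlarge $S_i$, so it cannot increase $a_i$. Adding a multiple of $\mathbf 1$ to $\theta$ leaves $a$ unchanged. Both properties survive convolution. Hence the smoothed Hessian has nonpositive off-diagonal entries and zero row sums. ∎

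### B. Smoothing with Adjustable Noise

Fix $\rho,\kappa>0$. Let $\xi$ have independent standard logistic coordinates, with density $\varphi(u)=1/(4\cosh^2(u/2))$. We use that $|(\ln\varphi)'|\le1$, and that $\Pr[|\xi_i|>u]\le2e^{-u}$, which gives $\mathbb E\|\xi\|_\infty\le1+\ln(2p)$. Let $\beta$ be uniform in $\{\pm1\}^p$, and let $\circ$ denote the coordinatewise product. Define
$$\Psi(\theta,s)=\mathbb E\,L(\theta+s\circ\beta+\rho\xi)+\kappa\sum_is_i .$$
This function is smooth and jointly convex in $(\theta,s)$. For $s\in[0,2\rho]^p$, Jensen's inequality and the Lipschitz property give
$$L(\theta)\le\Psi(\theta,s)\le L(\theta)+b,\qquad b:=\rho\,(3+\ln(2p)+2\kappa p).\tag{1}$$

Write $g=\nabla_\theta\Psi$ and $d=\nabla_s\Psi$. Since subgradients of $L$ have $\ell_1$ norm at most 1,
$$\textstyle\sum_id_i\le1+\kappa p.\tag{2}$$

We view a point $q=(\theta,s)$ as $p$ vectors $q_i=(\theta_i,s_i)$ in the plane. We write $|\cdot|$ for length in the plane, $\|w\|=\max_i|w_i|$, and $\nabla_i\Psi=(g_i,d_i)$. The derivative in direction $w$ is $D_w$.

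**Lemma 7.** *At every point with $\min_is_i\ge\rho/2$, we have $d_i\ge\kappa$ and, for every $w$,*
$$|D_w\nabla_i\Psi|\le\frac{16}{\rho}\,d_i\|w\|,\qquad D_w^2\Psi\le\frac{16}{\rho}\sum_id_i|w_i|^2 .$$

*Proof:* Let $\Phi(y)=\mathbb EL(y+\rho\xi)$. Let $H$ be the Hessian of $\Phi$ at the random point $\theta+s\circ\beta$, and put $h_i=\mathbb E_\beta H_{ii}\ge0$. We first show that
$$d_i-\kappa\ge\rho h_i/4.\tag{3}$$

Fix the signs $\beta_j$ for $j\ne i$. Let $\gamma(u)$ be the value of $\partial_{ii}\Phi$ when the $i$-th coordinate of the random point is replaced by $\theta_i+u$. Along any line in direction $i$, the second derivative of $L$ is a nonnegative measure. So $\gamma$ is an average of nonnegative measures convolved with the logistic density of scale $\rho$. It follows that $\gamma(u)\ge e^{-|u-u'|/\rho}\gamma(u')$ for all $u,u'$. Therefore
$$\mathbb E_{\beta_i}[\beta_i\,\partial_i\Phi]=\frac12\int_{-s_i}^{s_i}\gamma(u)\,du\ \ge\ \frac\rho2\big(1-e^{-2s_i/\rho}\big)\max_\pm\gamma(\pm s_i)\ \ge\ \frac\rho4\max_\pm\gamma(\pm s_i).$$
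Averaging over the other signs proves (3).

Now write $w_j=(w_j',w_j'')$ and $\omega_j=w_j'+\beta_jw_j''$, so that $|\omega_j|\le\sqrt2\,|w_j|$. Diagonal dominance gives $\sum_j|H_{ij}|\le2H_{ii}$. Hence
$$|D_w\nabla_i\Psi|=\big|\mathbb E[(H\omega)_i\,(1,\beta_i)]\big|\le4h_i\|w\|,$$
and, by symmetry of $H$,
$$D_w^2\Psi=\mathbb E\,\omega^{\mathsf T}H\omega\le\mathbb E\sum_{i,j}|H_{ij}|\,\omega_i^2\le4\sum_ih_i|w_i|^2 .$$
Combining these bounds with (3) proves the lemma. ∎

The next lemma shows that any change in the gradient produces slack in the convexity inequality.

**Lemma 8.** *Let $q=(\theta,s)$ satisfy $\min_is_i\ge\rho$, and let $\|q'-q\|\le\rho/32$. Put $\Delta_i=\nabla_i\Psi(q')-\nabla_i\Psi(q)$. Then $|\Delta_i|\le d_i(q)$, and*
$$\Psi(q)-\Psi(q')-\langle\nabla\Psi(q'),q-q'\rangle\ \ge\ \frac\rho{64}\sum_i\frac{|\Delta_i|^2}{d_i(q)} .$$

*Proof:* Lemma 7 applies throughout the ball of radius $\rho/32$ around $q$. There $\ln d_i$ is $(16/\rho)$-Lipschitz, so $d_i\le e^{1/2}d_i(q)\le2d_i(q)$. Integrating the first bound of Lemma 7 from $q$ to $q'$ gives $|\Delta_i|\le d_i(q)$.

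Set $w_i=\rho\Delta_i/(32d_i(q))$, so that $\|w\|\le\rho/32$. Convexity and the second bound of Lemma 7 give
$$\Psi(q')+\langle\nabla\Psi(q'),q+w-q'\rangle\le\Psi(q+w)\le\Psi(q)+\langle\nabla\Psi(q),w\rangle+\frac{16}\rho\sum_id_i(q)|w_i|^2 .$$
Rearranging yields the claim, with coefficient $\rho/32-\rho/64$. ∎

### C. A Locally Private Gradient Oracle

A *$\sigma$-oracle* receives a point $q$ with $\min_is_i\ge\rho$ and returns a pair $(\hat g,\hat d)$. Conditioned on the past, the pair must satisfy
$$\min_i\hat d_i\ge\kappa,\qquad\mathbb E\hat g=g(q),\qquad\mathbb E\|(\hat g,\hat d)-\nabla\Psi(q)\|_2^2\le\sigma^2 .$$

> **Input.** A point $(\theta,s)$, parameters $\rho,\kappa$, and $m$ new users. Let $\lambda=\tanh(\varepsilon/2)$. Each user is assigned an independent public uniform vector $\zeta\in\{\pm1\}^{2p}$.
>
> **User side computation.** Draw $\beta$ and $\xi$. Compute a subgradient $a$ of $\ell(\cdot;z)$ at $\theta+s\circ\beta+\rho\xi$, and put $w=(a,\beta\circ a)$. Send a bit $y\in\{\pm1\}$ with mean $\lambda\langle\zeta,w\rangle/2$.
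>
> **Server side computation.** Let $(\hat g,\tilde d)$ be the average of $2y\zeta/\lambda$ over the users.
>
> **Output.** $(\hat g,\hat d)$, where $\hat d_i=\kappa+\max\{\tilde d_i,0\}$.

*Figure 2. The private oracle.*

**Claim 9.** *Figure 2 is a one-round $\varepsilon$-LDP $\sigma$-oracle with $\sigma^2=72p/(\varepsilon^2m)$.*

*Proof:* We have $\|w\|_1\le2$, so each value of $y$ has probability between $(1-\lambda)/2$ and $(1+\lambda)/2$. The ratio of these bounds is $e^\varepsilon$.

Next, $\mathbb E[2y\zeta/\lambda]=\mathbb Ew=(g,d-\kappa\mathbf 1)$. The second equality follows by differentiating under the expectation, since the loss is Lipschitz and almost surely differentiable at the sampled point. Each summand has squared norm $8p/\lambda^2\le72p/\varepsilon^2$, and the summands are independent. Finally, $d_i\ge\kappa$, so truncating $\tilde d_i$ cannot increase the error. ∎

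### D. The Algorithm

The algorithm runs in stages (Figure 3). It keeps a discounted sum $G$ of past gradients, and gives each coordinate a unit vector $(x_i,r_i)$ in the plane. The first component is the value toward which $\theta_i$ moves. The second controls the noise in that coordinate.

> **Input.** A point $\theta_0\in\mathcal C$, a number of rounds $J\ge8$, and a $\sigma$-oracle.
>
> **Algorithm.** Set $\eta=4/J$, $\rho=1000\eta$ and $\kappa=\sigma\sqrt{J/p}$.
>
> 1. Set $G_0=x_0=0$ and $r_0=\mathbf 1$. Query $q_0=(\theta_0,\rho\mathbf 1+\eta r_0)$ to get $(\hat g_0,\hat d_0)$.
> 2. For $t=1,\dots,J-1$:
>    - (a) For each $i$, set
>    $$\hat v_{t,i}=\Big(-\frac{G_{t-1,i}+\hat g_{t-1,i}}{1+\eta},\ \hat d_{t-1,i}\Big),\qquad(x_{t,i},r_{t,i})=\frac{\hat v_{t,i}}{|\hat v_{t,i}|}.$$
>    - (b) Set $\theta_t=(\theta_{t-1}+\eta x_t)/(1+\eta)$.
>    - (c) Query $q_t=(\theta_t,\rho\mathbf 1+\eta r_t)$ to get $(\hat g_t,\hat d_t)$.
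>    - (d) Set $G_t=(G_{t-1}+\hat g_t)/(1+\eta)$.
>
> **Output.** $\theta_{J-1}$.

*Figure 3. One stage of the accelerated method.*

**Lemma 10.** *In the diagonally dominant setting, one stage satisfies*
$$\mathbb E\,err(\theta_{J-1})\le\frac14\,err(\theta_0)+C\left(\frac{\log p}J+\sigma\sqrt{\frac pJ}\right).$$

*Proof:* Let $\theta^*$ minimize $L$ on $\mathcal C$. Write $(g_t,d_t)=\nabla\Psi(q_t)$, and define
$$u_{t,i}=(x_{t,i},r_{t,i}),\qquad v_{t,i}=(-G_{t,i},\hat d_{t,i}),\qquad e_t=\sum_i\big(|v_{t,i}|-\langle v_{t,i},u_{t,i}\rangle\big).$$
The quantity $e_t\ge0$ measures the misalignment of $u_t$ with $v_t$, and $e_0=0$. Our potential is
$$K_t=U_t+2\eta e_t,\qquad U_t=\Psi(q_t)-L(\theta^*)+\eta\langle G_t,\theta^*-x_t\rangle .$$

Let $\nu_{t,i}=(\hat g_{t,i},\hat d_{t,i})-\nabla_i\Psi(q_t)$ be the oracle error, and let $\Delta_{t,i}=\nabla_i\Psi(q_t)-\nabla_i\Psi(q_{t-1})$. Put
$$N_t=\frac1\kappa\sum_i|\nu_{t,i}|^2,\qquad A_t=\sum_i\frac{|\Delta_{t,i}|^2}{d_{t-1,i}} .$$
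The oracle guarantees $\mathbb EN_t\le\sigma^2/\kappa$.

**Step 1: the change in $U_t$.** Every $\theta_t$ lies in $\mathcal C$, and $0<r_{t,i}\le1$. Moreover $q_t-q_{t-1}=\eta(x_t-\theta_t,\ r_t-r_{t-1})$, so $\|q_t-q_{t-1}\|\le\sqrt5\,\eta\le\rho/32$. Lemma 8 gives $|\Delta_{t,i}|\le d_{t-1,i}$ and
$$\Psi(q_t)-\Psi(q_{t-1})\le\eta\langle g_t,x_t-\theta_t\rangle+\eta\langle d_t,r_t-r_{t-1}\rangle-\frac\rho{64}A_t .$$
By convexity in $\theta$ and (1),
$$\langle g_t,\theta^*-\theta_t\rangle\le L(\theta^*)+b-\Psi(q_t).$$
Combine these two inequalities, and add $\eta(1+\eta)\langle G_t,\theta^*-x_t\rangle=\eta\langle G_{t-1}+\hat g_t,\theta^*-x_t\rangle$. We obtain
$$(1+\eta)U_t\le U_{t-1}+\eta(b+M_t+R_t)-\frac\rho{64}A_t,\tag{4}$$
where
$$M_t=\langle g_t-\hat g_t,\,x_t-\theta^*\rangle,\qquad R_t=\langle v_{t-1},u_t-u_{t-1}\rangle+\langle d_t-\hat d_{t-1},\,r_t-r_{t-1}\rangle .$$
Since $x_t$ is chosen before the query at $q_t$, we have $\mathbb EM_t=0$.

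**Step 2: bounding $R_t$.** Fix $i$, and abbreviate $v=v_{t-1,i}$ and $\delta=d_{t,i}-\hat d_{t-1,i}$. Let $k$ and $k'$ be the distances from $v/|v|$ to $u_{t,i}$ and $u_{t-1,i}$, respectively. These are all unit vectors, so the $i$-th term of $e_{t-1}$ equals $|v|k'^2/2$. The $i$-th term of $R_t$ is at most
$$\frac{|v|}2(k'^2-k^2)+|\delta|(k+k')\ \le\ |v|k'^2+\frac{\delta^2}{|v|},$$
by the arithmetic–geometric mean inequality. As $|v|\ge\hat d_{t-1,i}$,
$$R_t\le2e_{t-1}+Z_t,\qquad Z_t:=\sum_i\frac{(d_{t,i}-\hat d_{t-1,i})^2}{\hat d_{t-1,i}} .$$
Substituting in (4) and using $2(1+\eta)\le3$ gives
$$(1+\eta)K_t\le K_{t-1}+\eta(b+M_t+3e_t+Z_t)-\frac\rho{64}A_t .\tag{5}$$

**Step 3: absorbing $e_t$ and $Z_t$.** Let $\hat A_t=\sum_i|\Delta_{t,i}|^2/\hat d_{t-1,i}$. If $\hat d_{t-1,i}\ge d_{t-1,i}/2$, its $i$-th term is at most twice that of $A_t$. Otherwise $|\nu_{t-1,i}|>d_{t-1,i}/2\ge|\Delta_{t,i}|/2$, and the term is at most $4|\nu_{t-1,i}|^2/\kappa$. Thus
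$$\hat A_t\le2A_t+4N_{t-1}.$$

For any vectors $v$ and $\hat v\ne0$, the inequality $2|v||\hat v|\le|v|^2+|\hat v|^2$ implies
$$|v|-\Big\langle v,\frac{\hat v}{|\hat v|}\Big\rangle\le\frac{|v-\hat v|^2}{2|\hat v|}.$$
We have $|\hat v_{t,i}|\ge\hat d_{t-1,i}\ge\kappa$ and $|v_{t,i}-\hat v_{t,i}|\le|\Delta_{t,i}|+|\nu_{t,i}|+|\nu_{t-1,i}|$. Also $|d_{t,i}-\hat d_{t-1,i}|\le|\Delta_{t,i}|+|\nu_{t-1,i}|$. Hence
$$e_t\le\tfrac32(\hat A_t+N_t+N_{t-1}),\qquad Z_t\le2(\hat A_t+N_{t-1}).$$
Together these give
$$3e_t+Z_t\le13A_t+\tfrac{65}2N_{t-1}+\tfrac92N_t .$$
Because $13\eta\le\rho/64$, the last term of (5) absorbs the multiple of $A_t$. Taking expectations,
$$(1+\eta)\,\mathbb EK_t\le\mathbb EK_{t-1}+\eta\,(b+37\sigma^2/\kappa).\tag{6}$$

**Step 4: the endpoints.** By (1), $K_0\le err(\theta_0)+b$. Also $(1+\eta)^{J-1}\ge1+4(J-1)/J\ge4$. Iterating (6) therefore gives
$$\mathbb EK_{J-1}\le\tfrac14\,err(\theta_0)+b+37\sigma^2/\kappa .$$

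In the other direction, $\sum_i|v_{t,i}|\ge\|G_t\|_1\ge-\langle G_t,\theta^*\rangle$. By the definition of $e_t$,
$$e_t+\langle G_t,\theta^*-x_t\rangle\ge-\langle\hat d_t,r_t\rangle .$$
With (1), this yields $err(\theta_t)\le K_t+\eta\sum_i\hat d_{t,i}$. By (2) and the bound $|\nu|\le(\kappa+|\nu|^2/\kappa)/2$,
$$\textstyle\sum_i\hat d_{t,i}\le1+\frac32\kappa p+\frac12N_t .$$
Substituting the values of $b$, $\eta$ and $\rho$, we get
$$\mathbb E\,err(\theta_{J-1})\le\frac14\,err(\theta_0)+C\left(\frac{\log p+\kappa p}{J}+\frac{\sigma^2}\kappa\right).$$
The choice $\kappa=\sigma\sqrt{J/p}$ completes the proof. ∎

**Theorem 11.** *In the diagonally dominant setting and in the submodular setting, for all $1\le T\le n$, there is an $\varepsilon$-LDP protocol with at most $T$ rounds such that, for every $\mathcal P$,*
$$\mathbb E[err]\le C\left(\frac{\log p}T+\frac p{\varepsilon\sqrt n}\right).$$
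*Each user computes at most one subgradient and, given public coins, sends at most one bit.*

*Proof:* By Section II-A, it suffices to treat the diagonally dominant setting. The excess risk never exceeds 2, so we may assume $T\ge16$.

Choose $k$ with $2^{k+1}\le T<2^{k+2}$. Run stages of lengths $2^3,2^4,\dots,2^k$, starting at 0 and passing each output to the next stage. This takes fewer than $T$ rounds.

Let $\alpha_j$ be the additive term of Lemma 10 for $J=2^j$. Enlarge its constant so that $4\alpha_3\ge2$. Since $\alpha_{j-1}\le2\alpha_j$, induction shows that the expected error after the stage of length $2^j$ is at most $2\alpha_j$. Thus any $\sigma$-oracle gives
$$\mathbb E[err]\le C\left(\frac{\log p}T+\sigma\sqrt{\frac pT}\right).\tag{7}$$
Now apply Claim 9 with $m=\lfloor n/T\rfloor$. ∎

**Corollary 12.** *For $0<\alpha\le1$, a submodular $f:2^{[p]}\to[0,1]$ can be minimized to expected additive error $\alpha$ with $O((\log p)/\alpha)$ rounds and $O(p^2/\alpha^2)$ value queries. An integer-valued submodular function with $|f|\le M$ can be minimized exactly, with probability at least $2/3$, in $O(M\log p)$ rounds and $O(p^2M^2)$ queries.*

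*Proof:* In Figure 2, average the vectors $w$ themselves. Since $\|w\|_2^2\le2$, this is a $\sigma$-oracle with $\sigma^2=2/m$. By (7), it suffices to take $T=O((\log p)/\alpha)$ and $mT=O(p/\alpha^2)$. Each vector costs $p+1$ queries. For the second statement, apply the first to $(f+M)/(2M)$ with $\alpha=1/(6M)$, and use Markov's inequality. ∎

## III. Round Complexity of Algorithms Using Value Oracles

We now show that the $1/T$ rate cannot be improved in high dimension.

**Query model.** A randomized algorithm makes at most $Q$ value queries in $T$ batches and then outputs a set. Each batch may depend on the answers to earlier ones. The model covers queries for the subgradients $a(\theta)$. It also covers local protocols, including ours, in which each user evaluates her loss only on a list of sets determined by the server's message and by coins. To see this, give every user the same loss.

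**Theorem 13.** *Let $T,Q\ge1$ and $p\ge CT^3\log(2TQ)$. There is a distribution over submodular functions $f:2^{[p]}\to[0,1]$ such that the output $S$ of every algorithm in this model satisfies*
$$\Pr\left[f(S)-\min f\ge\frac1{800(T+1)}\right]\ge\frac9{10}.$$

The function encodes a path of hidden groups with its middle link removed, and a good solution must cut the path at that link. A weak attraction to a common level makes undiscovered groups exactly indistinguishable. As a result, each round exposes only one more group at each end.

*Proof:* Put $R=8(T+1)$, $k=\lfloor p/R\rfloor$ and $\delta=1/(25R)$. Partition $[Rk]$ uniformly at random into groups $P_1,\dots,P_R$ of size $k$. Any remaining items are ignored. For $y=(y_0,\dots,y_R)\in[0,1]^{R+1}$, define
$$W(S,y)=\sum_{t=1}^R\Big[\frac1k\sum_{i\in P_t}(\mathbf 1_S(i)-y_t)^2+\delta|y_t-y_0|\Big]+\frac12\sum_{\substack{1\le t<R\\t\ne R/2}}\Big(y_t-y_{t+1}-\frac12\Big)_+-\frac{y_1-y_R}{25},$$
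and let
$$f(S)=\frac1R\Big(\frac1{25}+\min_yW(S,y)\Big).$$

We have $W\ge-1/25$ and $W(S,\frac12\mathbf 1)=R/4$, so $f$ takes values in $[0,1]$. Each term of $W$ is a convex function of the difference of two variables. Therefore
$$W(S\cup S',y\vee y')+W(S\cap S',y\wedge y')\le W(S,y)+W(S',y').$$
Taking $y,y'$ to be minimizers shows that $f$ is submodular. This is Topkis's partial minimization argument [25].

Let $a_t=|S\cap P_t|/k$. The quadratic part of the $t$-th bracket equals
$$a_t(1-y_t)^2+(1-a_t)y_t^2=(y_t-a_t)^2+a_t(1-a_t).\tag{8}$$
Let $I_j=\{j+1,\dots,R-j\}$. Call $S$ *$j$-balanced* if all $a_t$ with $t\in I_j$ are within $\delta/8$ of their average $\bar a$.

**Claim 14.** *If $0\le j\le T$ and $S$ is $j$-balanced, then $W(S,\cdot)$ has a minimizer with $y_t=y_0$ for all $t\in I_{j+1}$.*

*Proof:* Delete the hinge terms that involve an index in $I_{j+1}$. Call the result $W'$, so that $W'\le W$, and let $y$ minimize $W'$.

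For $t\in I_{j+1}$, the variable $y_t$ minimizes $(y_t-a_t)^2+\delta|y_t-y_0|$. The minimizer equals $y_0$ when $|y_0-a_t|\le\delta/2$. The derivative of the minimum value with respect to $y_0$ is $2(y_0-a_t)$, truncated to $[-\delta,\delta]$.

Suppose $y_0>\bar a+3\delta/8$. Then each of these derivatives exceeds $\delta/2$, and there are at least $6(T+1)$ of them. The other terms are together $2(T+1)\delta$-Lipschitz in $y_0$. So decreasing $y_0$ and reoptimizing would lower $W'$, a contradiction. The case $y_0<\bar a-3\delta/8$ is symmetric. Hence $|y_0-a_t|\le\delta/2$ for all $t\in I_j$, and $y_t=y_0$ on $I_{j+1}$.

For $t\in\{j+1,R-j\}$, the variable $y_t$ minimizes $(y_t-a_t)^2$ plus a $(\delta+\frac12)$-Lipschitz function. Thus $|y_t-a_t|\le\frac14+\frac\delta2$, and so $|y_t-y_0|\le\frac12$. All the deleted terms therefore vanish at $y$, which means that $y$ also minimizes $W$. ∎

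**Claim 15.** *If $S$ is $T$-balanced, then $f(S)-\min f\ge1/(100R)$.*

*Proof:* Take the minimizer $y$ from Claim 14. It has $y_{R/2}=y_{R/2+1}$. There are three cases.

- Some $y_t$ with $t\ge1$ lies in $[\frac15,\frac45]$. Then (8) is at least $1/25$, so $W(S,y)\ge0$.
- There is no such $t$, and $y_1>\frac45$ and $y_R<\frac15$. Then $y_t-y_{t+1}>\frac35$ for some $t$, necessarily different from $R/2$. That hinge term is at least $1/20$, so again $W(S,y)\ge0$.
- In the remaining case $y_1-y_R\le\frac15$, so $W(S,y)\ge-1/125$.

Now consider $S^*=P_1\cup\dots\cup P_{R/2}$. Set $y_t=1$ for $1\le t\le R/2$, and set all other coordinates to 0. This gives $W=\delta R/2-1/25=-1/50$. The gap is at least $1/50-1/125>1/100$. ∎

We return to the theorem and fix the algorithm's coins. Consider an ideal run in which batch $j+1$ is answered by minimizing $W$ subject to $y_t=y_0$ on $I_{j+1}$. Under this constraint, the groups indexed by $I_{j+1}$ enter only through their union. So the answers are determined by the groups outside $I_{j+1}$.

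Treat the output as a single query in batch $T+1$. In the ideal run, the queries of batch $j+1$ are determined by the groups outside $I_j$. Conditioned on those groups, the others form a uniform partition of the remaining items. By Hoeffding's inequality for sampling without replacement, each such query fails to be $j$-balanced with probability at most $2R\,e^{-k\delta^2/32}$.

The assumption on $p$ makes the sum of these probabilities over all $Q+1$ queries at most $1/10$. If no query fails, Claim 14 shows that the ideal and real runs coincide, and Claim 15 applies to the output. ∎

## IV. Lower Bounds for Arbitrary Local Protocols

In this section users may apply any $\varepsilon$-LDP randomizer $\mathcal R$. Fix a record $z_0$. The output distribution $\mathcal R(z)$ has a density $r(\cdot|z)$ with respect to $\mathcal R(z_0)$, with values in $[e^{-\varepsilon},e^\varepsilon]$. We identify sets with their $\pm1$ indicator vectors.

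### A. The Number of Users

**Theorem 16.** *There is a family of submodular losses with values in $[0,1]$ for which every protocol as in Definition 1, with any number of rounds, has $\mathbb E[err]\ge\frac14\min\{1,p/(8\varepsilon\sqrt n)\}$ on some distribution.*

*Proof:* Let $\delta=\min\{1,p/(8\varepsilon\sqrt n)\}$, and let $v$ be uniform in $\{\pm1\}^p$. A record is a pair $(i,y)$, where $i$ is uniform in $[p]$ and $y\in\{\pm1\}$ has mean $\delta v_i$. Its loss is the modular function $(1-yx_i)/2$. The excess risk of $x$ is $\delta$ times the fraction of coordinates where $x$ and $v$ differ.

Flipping one $v_i$ changes the density of any report by at most $(\delta/p)(e^\varepsilon-e^{-\varepsilon})$. The resulting $\chi^2$ divergence, and hence the KL divergence, is at most $e^\varepsilon(\delta/p)^2(e^\varepsilon-e^{-\varepsilon})^2\le16\varepsilon^2\delta^2/p^2$.

By the chain rule, the two transcripts have KL divergence at most $1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. So each output coordinate is wrong with probability at least $1/4$. ∎

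### B. The Number of Rounds

**Theorem 17.** *Let $T\ge1$, $p\ge CT$ and $n\le2^{cp/T}$. There is a family of submodular losses with values in $[0,1]$ for which every $T$-round protocol as in Definition 1 has $\mathbb E[err]\ge100^{-T}/800$ on some distribution.*

*Proof:* Use $T+1$ blocks of $N=2\lfloor p/(2T+2)\rfloor$ items, with indicator vectors $x_0,\dots,x_T$. Write $[x,y]=\langle x,y\rangle/N$.

Choose $M=2^{\Omega(N)}$ vectors $c_1,\dots,c_M\in\{\pm1\}^N$ with $[c_j,\mathbf 1]=0$ and $[c_j,c_k]\le1/4$ for $j\ne k$. Random balanced vectors have this property, by Hoeffding's inequality and a union bound. We may assume $N\ge16$.

Let $h(u)=(4u-3)_+^2$. For a table $\pi:[M]\to[M]$, define
$$w_\pi(x,y)=-\sum_jh([x,c_j])\,[y,c_{\pi(j)}]-8[x,\mathbf 1][y,\mathbf 1]-16[x,\mathbf 1]^2 .$$
The last two terms are added to enforce submodularity, a standard device [20].

**Claim 18.** *The function $w_\pi$ is submodular and satisfies $|w_\pi|\le25$. Flipping one coordinate of $x$ changes it by at most $96/N$.*

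*Proof:* The $j$-th summand vanishes unless $x$ is at Hamming distance less than $N/8$ from $c_j$. Distinct codewords are at distance at least $3N/8\ge N/4+2$. So on any two-dimensional face of the cube, at most one summand is not identically zero.

On $[-1,1]$ we have $0\le h\le1$ and $|h'|\le8$, and $h'$ is 32-Lipschitz. This gives $|w_\pi|\le25$, and it bounds the effect of a flip by $(8+8+32)\cdot2/N$.

It remains to check that mixed second differences are nonpositive. For two coordinates of $x$, the sum contributes at most $128/N^2$ and the last term contributes $-128/N^2$. For one coordinate of $x$ and one of $y$, the sum contributes at most $32/N^2$ and the middle term contributes $-32/N^2$. For two coordinates of $y$, the difference is zero. ∎

**The distribution.** Draw independent uniform indices $j_0,\dots,j_T\in[M]$. A user has level $t\in\{0,\dots,T\}$ with probability $\mu_t$ proportional to $100^{-t}$.

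- A user of level 0 holds $j_0$, and has $w=-[x_0,c_{j_0}]$.
- A user of level $t\ge1$ holds a fresh uniform table $\pi$ conditioned on $\pi(j_{t-1})=j_t$, and has $w=w_\pi(x_{t-1},x_t)$.

Her loss is $(w+25)/50$.

The set with $x_t=c_{j_t}$ for all $t$ gives $w=-1$ to every user. For any set, put $D_t=1-[x_t,c_{j_t}]$. At level 0 we have $w=-1+D_0$. At level $t\ge1$, Claim 18 gives $w\ge-1+D_t-48D_{t-1}$. Since $\mu_{t-1}=100\mu_t$, the excess risk is at least
$$\mu_TD_T/50\ \ge\ 100^{-T}D_T/100.\tag{9}$$

**Hiding the last index.** Consider an ideal run in which, during round $t$, the tables at levels $t$ and above are drawn without conditioning. Its transcript through round $t$ depends only on $j_0,\dots,j_{t-1}$. In particular, its output is independent of $j_T$. At most one codeword has correlation above $3/4$ with $x_T$, so $\Pr[D_T<1/4]\le1/M$ in the ideal run.

To compare the two runs, let $\phi$ be a function of a uniform table with values in $[0,e]$. Put $\phi_j(k)=\mathbb E[\phi\mid\pi(j)=k]-\mathbb E\phi$. The entries of $\pi$ are independent, so Bessel's inequality gives $\sum_j\mathbb E_k\phi_j(k)^2\le\operatorname{Var}\phi\le e^2$. Therefore
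$$\mathbb E_{j,k}|\phi_j(k)|\le e/\sqrt M.\tag{10}$$

Take a user who reports in round $t$ of the ideal run. For each level $s\ge t$, the pair $(j_{s-1},j_s)$ is uniform and independent of her randomizer. Apply (10) to $\phi(\pi)=r(o\mid s,\pi)$ for each possible report $o$. Then integrate over $o\sim\mathcal R(z_0)$ and sum over levels with weights $\mu_s$. This shows that the expected total variation distance between her real and ideal reports, given the ideal history and the indices, is at most $e/\sqrt M$.

Couple the two runs until their first different report. They differ with probability at most $ne/\sqrt M$. For suitable $c$ and $C$, we have $1/M+ne/\sqrt M\le1/2$. So $D_T\ge1/4$ with probability at least $1/2$ in the real run, and (9) completes the proof. ∎

## V. Conclusions

This paper identifies diagonal dominance as a structural property that sharply reduces the interaction needed for optimization on the cube.

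**On the positive side**, there are two consequences.

(*i*) Bounded submodular losses, and $\ell_\infty$-Lipschitz diagonally dominant convex losses, can be minimized under local privacy with the optimal number of users and $O((\log p)/\alpha)$ rounds.

(*ii*) The same method reduces the dimension dependence of parallel approximate submodular minimization from polynomial to logarithmic.

**On the negative side**, there are two limits.

(*iii*) In high dimension, algorithms with polynomially many value or subgradient queries need $\Omega(1/\alpha)$ rounds.

(*iv*) Noninteractive local protocols need exponentially many users to reach a small constant error, however they access the loss.

Two gaps remain. We do not know whether the factor $\log p$ is necessary. For unrestricted local protocols, our bounds on the number of rounds are $\Omega(\log(1/\alpha))$ and $O((\log p)/\alpha)$. Theorem 13 shows that improving the dependence on $\alpha$ in high dimension would require users to do more than evaluate their losses on polynomially many sets chosen at the start of each round.
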